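\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Oracle Complexity of Second-Order Methods\\ with a Misspecified Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal second-order methods must be told the Euclidean norm in which the objective is regular. We study their oracle complexity when the norm they are told is wrong. Suppose the objective is strongly convex and has Lipschitz Hessians in an unknown norm $\norm{\cdot}_M$, with $\tr M-\log\det M-d\le\Lambda$ for a known $\Lambda\geq 1$. Let $Q$ be its second-order condition number in that norm. We prove that in high dimension, and for $\Lambda\le Q^{1/6}$, reaching the region of fast local convergence takes $\Theta(\Lambda^{9/14}Q^{2/7})$ oracle calls. The upper bound comes from a new deterministic method which learns the norm while it accelerates. The lower bound also holds for randomized algorithms. Without strong convexity, we show that even a rank-one error in the norm cannot be repaired. All results extend to higher-order methods.
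\end{abstract}

\section{Introduction}

Consider the problem of minimizing a smooth convex function $f$ over $\reals^d$, given an oracle for its values, gradients and Hessians. Suppose $f$ is $\lambda$-strongly convex, its Hessian is $\mu_2$-Lipschitz, and its minimizer is within distance $D$ of the first query. Arjevani, Shamir and Shiff \cite{ASS} showed that in high dimension, deterministic algorithms need
\begin{equation}\label{eq:known}
\Omega\left(Q^{2/7}+\log\log\frac{\lambda^3}{\mu_2^2\epsilon}\right),\qquad Q=\frac{\mu_2D}{\lambda},
\end{equation}
queries to reach a small error $\epsilon$. Restarted accelerated methods attain this bound \cite{MS,KG,CHJJS}.

The three parameters in $Q$ all refer to one Euclidean norm, and the methods which attain \eqref{eq:known} use that norm in every step. This is a strong assumption. Choosing the norm amounts to choosing a preconditioner, and a main reason to pay for Hessians is the hope that the method will find the right geometry by itself. The lower bound \eqref{eq:known} shows that Hessians cannot remove the condition number. It does not say whether a method can achieve the condition number of a norm it was not given.

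To study this question, we assume that $f$ has the above properties in a norm $\norm{u}_M=(u^\top Mu)^{1/2}$, where $M\succ0$ is unknown. We choose coordinates so that the algorithm's guess for $M$ is the identity, and measure the error of the guess by
\[
\dv(M)=\tr M-\log\det M-d .
\]
This is twice the Kullback--Leibler divergence of $\mathcal N(0,I)$ from $\mathcal N(0,M^{-1})$. For example, suppose that $s^{-2}I\preceq M\preceq I$ and that the guess is wrong in only $r$ directions. Then $\dv(M)\le 2r\log s$. An optimal method run in the guessed norm sees the condition number $s^3Q$, so its guarantee degrades by a factor $s^{6/7}$.

Our main result is that if $\dv(M)\le\Lambda$, where $1\le\Lambda\le Q^{1/6}$, the oracle complexity is
\begin{equation}\label{eq:main}
\Theta\left(\Lambda^{9/14}\,Q^{2/7}+\log\log\frac{\lambda^3}{\mu_2^2\epsilon}\right).
\end{equation}
Here the initial point $w_1$ and the minimizer $w^*$ are assumed to satisfy $\inner{\nabla f(w_1),w_1-w^*}\le\lambda D^2$, a norm-free condition which implies $\norm{w_1-w^*}_M\le D$. If only $f(w_1)-f(w^*)\le\lambda D^2$ is assumed, the result holds up to a factor $\log Q$. We draw three conclusions.
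\begin{itemize}
\item For strongly convex functions, the norm can be learned without losing the optimal exponent $2/7$. In the example above, and within the stated range, the factor $s^{6/7}$ is replaced by $(1+r\log s)^{9/14}$, independently of the dimension.
\item The cost of learning is multiplicative. No algorithm can spend $\mathrm{poly}(\Lambda)$ queries on finding the norm and then proceed at the rate \eqref{eq:known}.
\item Strong convexity is essential. For convex functions, we show that the factor $s^{6/7}$ is unavoidable even when $r=1$.
\end{itemize}
For a $k$-th order oracle and a $\mu_k$-Lipschitz $k$-th derivative, put $Q=\mu_kD^{k-1}/\lambda$. The first term of \eqref{eq:main} then becomes $\Lambda^{(k+1)^2/(k(3k+1))}Q^{2/(3k+1)}$, which is tight for $\Lambda\le Q^{1/(2k+2)}$.

\subsection*{Related Work}

For a known norm, the strongly convex lower bound of \cite{ASS} was extended to higher orders by Kornowski and Shamir \cite{KS}. Optimal methods were obtained by Kovalev and Gasnikov \cite{KG} and Carmon et al.\ \cite{CHJJS}, building on Monteiro and Svaiter \cite{MS}. Randomized lower bounds in the convex case are due to Garg et al.\ \cite{GKNS} and, without logarithmic loss, to Dorn \cite{Dorn}. All of these works concern the case $M=I$.

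Several methods avoid a prescribed norm. Those of \cite{AGJ,DNaff} take the geometry from a given bounded feasible set, which is absent in our setting. Those of \cite{Han,DvN} take it from the current Hessian, under self-concordance assumptions, and their guarantees do not have the exponent $2/7$. Kunstner et al.\ \cite{Kun} compete with the best diagonal preconditioner for gradient descent. The closest analogue of our upper bound is the classical fact that on \emph{quadratics}, conjugate gradients pays only logarithmically for a few small outlying eigenvalues \cite{AL}. We are not aware of earlier bounds for accelerated second-order methods in terms of $\dv(M)$.

Our algorithm uses the potential of Byrd and Nocedal \cite{BN}, with updates in the spirit of Shor's space dilation \cite{Shor}. Its outer loop uses the standard analysis of Bregman proximal steps \cite{CT,LFN}. Rescaled objectives also appear in contracting proximal methods \cite{DNcon}, but here the objective generates the Bregman divergence as well. Our hard functions are chains, as in \cite{ASS}, and are hidden by the usual rotation argument \cite{ASS,CDHS,Dorn}.

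\section{Main Results}

Fix an integer $k\ge2$. Throughout, $c,C$ and the constants in $\Ocal(\cdot)$ are positive, depend only on $k$, and may change from line to line. A $k$-th order oracle returns $f(w),\nabla f(w),\ldots,\nabla^kf(w)$. An algorithm starts at a given $w_1$ and produces points $w_2,w_3,\ldots$, each a measurable function of the earlier responses and possibly of a random seed. Only oracle calls are counted, and the dimension is unrestricted.

We say that $\nabla^kf$ is $\mu$-Lipschitz in $M$ if for all arguments,
\[
\big|(\nabla^kf(w)-\nabla^kf(w'))[u_1,\ldots,u_k]\big|\le\mu\norm{w-w'}_M\prod_i\norm{u_i}_M .
\]
A symmetric form on a Euclidean space attains its norm on equal arguments, so for smooth $f$ it suffices to check $|\nabla^{k+1}f(w)[u]^{k+1}|\le\mu\norm{u}_M^{k+1}$. Let $\Fcal_k(\lambda,\mu_k,D,\Lambda)$ be the class of functions $f$ for which there is some $M\succ0$ with $\dv(M)\le\Lambda$ such that
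\begin{equation}\label{eq:class}
\nabla^2f\succeq\lambda M,\qquad \nabla^kf\text{ is $\mu_k$-Lipschitz in }M,\qquad \inner{\nabla f(w_1),w_1-w^*}\le\lambda D^2 .
\end{equation}
The algorithm knows $\lambda,\mu_k,D,\Lambda$, but not $M$. We assume no bound on the Lipschitz constant of the gradient. Write
\[
Q=\frac{\mu_kD^{k-1}}{\lambda},\qquad \epsilon_0=\left(\frac{\lambda^{k+1}}{\mu_k^2}\right)^{\frac1{k-1}},\qquad N=\Lambda^{\frac{(k+1)^2}{k(3k+1)}}\,Q^{\frac2{3k+1}} .
\]

\subsection{Second-order Oracle}

\begin{theorem}\label{thm:second}
There are universal constants $c_1,c_2>0$ with the following property. Let $\Lambda\ge1$, $\mu_2D/\lambda\ge\max\{c_1,\Lambda^6\}$ and $\epsilon\le c_2\lambda^3/\mu_2^2$. Then the worst-case number of queries which the best deterministic second-order algorithm needs to reach error $\epsilon$ on $\Fcal_2(\lambda,\mu_2,D,\Lambda)$ is
\[
\Theta\left(\Lambda^{9/14}\left(\frac{\mu_2D}{\lambda}\right)^{2/7}+\log\log\frac{\lambda^3}{\mu_2^2\epsilon}\right).
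\]
\end{theorem}

This is the case $k=2$ of Theorems \ref{thm:lower} and \ref{thm:upper} below, except for the necessity of the $\log\log$ term. That term comes from \cite[Theorem 1]{ASS}, applied with a gradient Lipschitz constant $\Ocal(\lambda)$ and an initial distance $\Ocal(\lambda/\mu_2)$. The resulting functions satisfy \eqref{eq:class} with $M=I$ once $c_1$ is large enough.

\subsection{Higher Order Oracles}

\begin{theorem}\label{thm:lower}
Let $1\le\Lambda\le Q^{1/(2k+2)}$. For any randomized algorithm, even one which receives derivatives of all orders, there is a $C^\infty$ function $f\in\Fcal_k(\lambda,\mu_k,D,\Lambda)$ in some finite dimension such that, with probability at least $0.9$,
\[
f(w_t)-f(w^*)>\epsilon_0\qquad\text{for all }t\le cN .
\]
The matrix $I-M$ is positive semidefinite and has rank at most $\Lambda$. For deterministic algorithms, dimension $\Ocal(N)$ suffices.
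\end{theorem}

\begin{theorem}\label{thm:upper}
Let $1\le\Lambda\le Q^{1/(k+1)}$ and $\epsilon\le\epsilon_0$. There is a deterministic $k$-th order algorithm which reaches error $\epsilon$ on every $f\in\Fcal_k(\lambda,\mu_k,D,\Lambda)$ within
\[
\Ocal\big(N+\log\log(3\epsilon_0/\epsilon)\big)
\]
queries. If the last condition in \eqref{eq:class} is weakened to $f(w_1)-f(w^*)\le\lambda D^2$, the same holds with $N\log(2Q)$ in place of $N$.
\end{theorem}

At $\Lambda=Q^{1/(k+1)}$ we have $N=Q^{1/k}$, which is the rate of the non-accelerated $k$-th order method with a known norm. We do not prove a matching lower bound for $\Lambda>Q^{1/(2k+2)}$. Note also that $\dv(M)$ charges small eigenvalues logarithmically, but large ones linearly.

Our last result shows that the convex case behaves differently.

\begin{theorem}\label{thm:convex}
Let $s\ge1$ and $\epsilon\le c\mu_kD^{k+1}$. For any algorithm as in Theorem \ref{thm:lower}, there are a finite dimension, a unit vector $v$, and a convex $C^\infty$ function $f$ such that, for $M=I-(1-s^{-2})vv^\top$:
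\begin{itemize}
\item $\nabla^kf$ is $\mu_k$-Lipschitz in $M$, and $f$ has a minimizer $w^*$ with $\norm{w_1-w^*}_M\le D$.
\item With probability at least $0.9$, $f(w_t)-f(w^*)>\epsilon$ for all $t\le c'\left(s^{k+1}\mu_kD^{k+1}/\epsilon\right)^{2/(3k+1)}$, where $c'>0$ depends only on $k$.
\end{itemize}
\end{theorem}

This is matched by ignoring $M$ and running the method of \cite{KG} with distance bound $sD$. Since $\dv(M)\le2\log s$, the price of a wrong norm is exponential in $\dv(M)$ for convex functions.

\section{Proof Ideas}

We describe the case $k=2$, with $\lambda=\mu_2=1$ and an integer $m\approx\Lambda$.

The algorithm keeps an estimate of $M$ and runs an accelerated method in the estimated norm. If a smoothness inequality fails, one of two known vectors is much longer in the true norm than estimated. If the gradient does not shrink as strong convexity predicts, the last step is much shorter in the true norm than estimated. In both cases, a low-rank update lowers the divergence between $M$ and its estimate by a constant. There are thus $\Ocal(m)$ failures. However, each may waste a whole run, which only gives a bound of about $mQ^{2/7}$.

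To make failures cheaper, we split the problem into about $m$ better conditioned ones. Quadratic regularization in the true norm is unavailable, but we do have access to one function which is strongly convex in that norm, namely $f$ itself. We therefore minimize the shrunken copy $y\mapsto m^{-3/2}f(x+\sqrt m\,y)$ by proximal steps in the Bregman divergence of $y\mapsto f(x+y)$. Shrinking preserves the Lipschitz constant of the Hessian and divides the initial gap $Q^2$ by $m^{3/2}$. A typical subproblem thus has gap $Q^2m^{-5/2}$ and condition number $Qm^{-5/4}$. The total cost is
\[
m\,(Qm^{-5/4})^{2/7}=m^{9/14}Q^{2/7}.
\]

For the lower bound, we use a chain $\sum_jW(x_j-x_{j+1},x_j+x_{j+1})-\gamma x_1$ made of $m$ blocks of length $\ell$. The true norm is the standard one, except on the $\Ocal(m)$ modes which vary slowly within blocks. The difficulty is that $W$ must be isotropic near the origin, so that Hessians do not reveal undiscovered coordinates, while every block must remain rigid at every point. We build $W$ from pieces whose Hessians are $\ell\cdot\mathrm{diag}(K,1/K)$, for $K=1,2,4,\ldots$. Whichever piece is active, its Hessian controls $\ell|u_j^2-u_{j+1}^2|$ in a direction $u$, and such differences telescope. The chain has condition number $\ell^{7/2}m^{5/4}$ and takes $m\ell$ queries to traverse, which matches the algorithm.

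\section{Proof of Theorem \ref{thm:lower}}

By translation we may assume $w_1=0$. Let $m\ge1$ be an integer, and let $\ell$ be a power of two with
\begin{equation}\label{eq:ell}
\ell\ge4m^{(k+3)/(2k)} .
\end{equation}
Both are chosen in Subsection \ref{sub:param}. Put
\[
p=k+1,\qquad T=m\ell,\qquad b=m^{1/k},\qquad \sigma=mb,\qquad S=\ell^2b^{k-1}.
\]
Note that $Sb=\ell T$ and $Tb=\ell\sigma$.

Fix two convex $C^\infty$ functions $\psi,Z$ on $\reals$. The function $\psi$ is even, equals $y^2/2$ on $[-4,4]$, and is affine on $[5,\infty)$. The function $Z$ vanishes on $(-\infty,1/8]$ and has slope $1$ on $[1/2,\infty)$. Let $g(t)=Z(t^2/2)$. For $K\in\{1,2,4,\ldots,\ell\}$ and $z\in\reals^2$, define
\[
h_1(z)=\psi(\norm z),\qquad h_K(z)=Z(\psi(\norm z))\quad(1<K<\ell),\qquad h_\ell(z)=Z\big(z_1^2/2+\psi(z_2)\big).
\]
All these functions are smooth and convex. The functions $g(t)-t^2/2$, $h_\ell(z)-z_1^2/2$ and $h_K$ for $K<\ell$ have bounded derivatives of every positive order. Let
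\[
\delta_K=\max\{1/K,\,K/\ell\}^{1/k},\qquad z^{K}=\Big(\frac t{\delta_K},\frac a{K\delta_K}\Big),
\]
\[
W(t,a)=\sum_K\ell K\delta_K^2\,h_K(z^K)+Sb^2g(t/b)+\frac{t^2+a^2}{2\sigma}.
\]
For $x\in\reals^T$, put $x_{T+1}=0$, $t_j=x_j-x_{j+1}$ and $a_j=x_j+x_{j+1}$. The chain is
\[
F(x)=\sum_{j=1}^TW(t_j,a_j)-\gamma x_1,\qquad\gamma=C_1Sb,
\]
where $C_1$ is a large constant. For a direction $u\in\reals^T$, we similarly write $u_{T+1}=0$, $\tau_j=u_j-u_{j+1}$ and $\alpha_j=u_j+u_{j+1}$. Let $L$ be the matrix of the quadratic form $\sum_j\tau_j^2$, and let
\[
M=\min\{I,\ \ell^2L+I/\sigma\},
\]
where the minimum is applied to the eigenvalues. Then $I/\sigma\preceq M\preceq I$ and $L\preceq4M$.

\subsection{Geometry of $F$}

\begin{lemma}\label{lem:div}
The rank of $I-M$ is at most $2m$, and $\dv(M)\le4m$. If $m=1$ then $M=I$.
\end{lemma}
\begin{proof}
The eigenvalues of $L$ are $4\sin^2\frac{(2j-1)\pi}{4T+2}\ge(\frac j{2T})^2$, for $j=1,\ldots,T$. So the $j$-th eigenvalue of $M$ is at least $\min\{1,(\frac j{2m})^2\}$, and
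\[
\dv(M)\le-\log\det M\le2\sum_{j\le2m}\log(2m/j)\le4m .
\]
If $m=1$ then $\sigma=1$.
\end{proof}

\begin{lemma}\label{lem:strong}
$\nabla^2F\succeq M/64$ everywhere.
\end{lemma}
\begin{proof}
We first claim that at any $(t,a)$, the Hessian of the sum over $K$ in $W$, in a direction $(\tau,\alpha)$, is at least
\begin{equation}\label{eq:types}
\text{either}\quad\ell^2\tau^2,\qquad\text{or}\quad\ell(K\tau^2+\alpha^2/K)\ \text{ for some }K\ge1 .
\end{equation}
If $\norm{z^\ell}\ge1$, the term $K=\ell$ gives the first bound. If $\norm{z^1}\le4$, the term $K=1$ gives the second. Otherwise, take the smallest $K$ with $\norm{z^{2K}}<1$. Since $\norm{z^K}\le4\norm{z^{2K}}$, we have $1<K<\ell$ and $1\le\norm{z^K}\le4$. There $\nabla^2h_K=I$, which gives the second bound.

Fix $x$ and $u$, and split the links $j=1,\ldots,T$ into $m$ consecutive blocks of length $\ell$. For a block $J$, let $E_J$ be the sum of the bounds \eqref{eq:types} over its links, and let $e=\sqrt{E_J/\ell}$. Let $\osc_J$ be the length of the range of $u$ over the endpoints of these links. We claim that $\osc_J\le4e$. This is clear if $e=0$, so assume $e>0$.

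The range is covered by the intervals between $u_j$ and $u_{j+1}$, for $j\in J$. By Cauchy--Schwarz, the intervals of links of the first type have total length at most $e$. For a link of the second type,
\[
\Big|\int_{u_{j+1}}^{u_j}2|y|\,dy\Big|\le|\tau_j|\max\{|\tau_j|,|\alpha_j|\}\le K\tau_j^2+\alpha_j^2/K .
\]
These integrals sum to at most $e^2$. Hence the parts of these intervals outside $[-e,e]$ have total length at most $e/2$. Altogether $\osc_J\le e+2e+e/2\le4e$.

Let $\tilde u$ interpolate $u$ linearly between the endpoints of the blocks. Both $\ell^2\tilde u^\top L\tilde u$ and $\norm{u-\tilde u}^2$ are at most $\ell\sum_J\osc_J^2\le16\sum_JE_J$. Since $M\preceq\min\{I,\ell^2L\}+I/\sigma$,
\[
\norm u_M^2\le2\ell^2\tilde u^\top L\tilde u+2\norm{u-\tilde u}^2+\frac{\norm u^2}\sigma\le64\sum_JE_J+\sum_j\frac{\tau_j^2+\alpha_j^2}\sigma\le64\,\nabla^2F(x)[u,u].\qedhere
\]
\end{proof}

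\begin{lemma}\label{lem:smooth}
$\nabla^kF$ is $C\ell^2$-Lipschitz in $M$.
\end{lemma}
\begin{proof}
The $p$-th derivative of $W$ in the direction $(\tau,\alpha)$ has absolute value at most
\[
C\sum_K\ell K\delta_K^{1-k}\big(|\tau|^p+K^{-p}|\alpha|^p\big)+CSb^{1-k}|\tau|^p .
\]
We have $K\delta_K^{1-k}\le\ell(K/\ell)^{1/k}$ and $K^{-k}\delta_K^{1-k}\le1/K$. Summing these geometric series gives
\[
|\nabla^pF(x)[u]^p|\le C\ell^2\norm\tau_p^p+C\ell\norm u_p^p .
\]
Now $\norm\tau_p\le\norm\tau_2\le2\norm u_M$, so it remains to show $\norm u_p^p\le C\ell\norm u_M^p$.

Write $u=u'+u''$, where $u'$ is the projection of $u$ on the eigenspace of $M$ with eigenvalue $1$. Then $\norm{u'}_p\le\norm u_M$. If $\tau''$ denotes the differences of $u''$, then $\ell^2\norm{\tau''}^2+\norm{u''}^2/\sigma\le\norm u_M^2$. Telescoping the squares of the coordinates gives
\[
\norm{u''}_\infty^2\le2\norm{\tau''}\norm{u''}\le(2\sqrt\sigma/\ell)\norm u_M^2 .
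\]
Therefore
\[
\norm{u''}_p^p\le\norm{u''}_\infty^{k-1}\norm{u''}^2\le C\sigma^{(k+3)/4}\ell^{-(k-1)/2}\norm u_M^p\le C\ell\norm u_M^p,
\]
where the last step uses \eqref{eq:ell} and $\sigma=m^{(k+1)/k}$.
\end{proof}

\subsection{Minimizer of $F$}

\begin{lemma}\label{lem:min}
If $C_1$ is large enough, the minimizer $x^*$ of $F$ satisfies $\inner{\nabla F(0),-x^*}\le C\ell^3m^2b$. Moreover, $F(x)-F(x^*)>2^{-11}$ whenever $|x_T|\le1/2$.
\end{lemma}
\begin{proof}
Since $\sum_K\delta_K\le C$ and $\sum_K\ell K\delta_K\le2\ell^2\le2Sb$, we have
\begin{equation}\label{eq:slopes}
|\partial_tW-(S+\ell^2+1/\sigma)t|\le CSb,\qquad|\partial_aW|\le C\ell+|a|/\sigma .
\end{equation}
Evaluate $t_j,a_j$ at $x^*$. Let $A_j=\partial_aW(t_j,a_j)$ and $r_j=\partial_tW(t_j,a_j)+A_j$. The condition $\nabla F(x^*)=0$ reads
\[
r_1=\gamma,\qquad r_{j+1}=\partial_tW(t_j,a_j)-A_j=r_j-2A_j\quad(j<T).
\]
Put $y_j=1+|r_j|/(Sb)+|x_j^*|/(Tb)$. By \eqref{eq:slopes} and $a_j=2x^*_{j+1}+t_j$,
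\[
S|t_j|\le|r_{j+1}|+CSb+2|x_{j+1}^*|/\sigma\le CSb\,y_{j+1}.
\]
So $|t_j|\le Cb\,y_{j+1}$, and then $|A_j|\le C\ell\,y_{j+1}$. As $Sb=\ell T$, it follows that $y_j\le(1+C/T)y_{j+1}$.

If $|x_T^*|\le1$, then $y_T\le C$, and hence $C_1\le y_1\le C$. These constants do not depend on $C_1$, so a large $C_1$ forces $|x^*_T|>1$. If now $|x_T|\le1/2$, then $\norm{x-x^*}_M^2\ge(x_T-x_T^*)^2/4>1/16$, because $L\preceq4M$. Lemma \ref{lem:strong} gives the second claim.

For the first claim, note that $\nabla F(0)=-\gamma e_1$. Since $W(t,a)\ge S(t^2-b^2)/2$ and $F(x^*)\le F(0)=0$,
\[
\frac S2\sum_jt_j^2-\frac{TSb^2}2\le\gamma x_1^*=\gamma\sum_jt_j\le\frac S4\sum_jt_j^2+\frac{T\gamma^2}S .
\]
Thus $S\sum_jt_j^2\le CTSb^2$, and so $\gamma x_1^*\le CTSb^2=C\ell^3m^2b$.
\end{proof}

\subsection{Oracle Complexity Lower Bound}

We state the next lemma for a general chain, since it is also used for Theorem \ref{thm:convex}.

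\begin{lemma}\label{lem:hide}
Let $F(x)=\frac\nu2\norm x^2+\Gamma(x)$ on $\reals^n$, where $\Gamma(x)=\Gamma_0(x_1)+\sum_{j=1}^n\Gamma_1(x_j,x_{j+1})$ and $x_{n+1}=0$. Suppose that $\Gamma_0,\Gamma_1$ are $C^\infty$, have bounded derivatives of orders $2,\ldots,k+1$, and that $\Gamma_1=0$ on $[-\eta,\eta]^2$ for some $\eta>0$. Suppose also that:
\begin{itemize}
\item $0\prec M\preceq I$, $\nabla^2F\succeq\lambda M$ with $0<\lambda\le\nu$, and $\nabla^kF$ is $\mu$-Lipschitz in $M$.
\item For some $T\le n$, we have $F(x)-F(x^*)>\epsilon$ whenever $|x_j|\le\eta$ for all $j\ge T$.
\end{itemize}
Then for any algorithm there are $V\in\reals^{n\times d}$ with orthonormal rows and a $C^\infty$ function $f$ on $\reals^d$ such that:
\begin{itemize}
\item With $M_V=V^\top MV+I-V^\top V$, we have $\nabla^2f\succeq\frac\lambda2M_V$, and $\nabla^kf$ is $2\mu$-Lipschitz in $M_V$.
\item The minimizer of $f$ is $V^\top x^*$, and $\nabla f(0)=V^\top\nabla F(0)$.
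\item With probability at least $0.9$, all of $w_1,\ldots,w_T$ have error larger than $\epsilon$.
\end{itemize}
For deterministic algorithms, $d=2n$ suffices.
\end{lemma}
\begin{proof}
Let $f(w)=\frac\nu2\norm w^2+\chi(w)\Gamma(Vw)$, where the cutoff $\chi$ is specified below, and let $v_1,\ldots,v_n$ be the rows of $V$. Simulate the algorithm, answering query $t$ with the function obtained by deleting the links $j\ge t$ from $\Gamma$. That function depends only on $v_1,\ldots,v_t$. So the simulated query $\tilde w_t$ depends only on $v_1,\ldots,v_{t-1}$ and the seed. Suppose that for every $t\le T$,
\begin{equation}\label{eq:good}
\tilde w_t\notin\mathrm{supp}\,\chi\qquad\text{or}\qquad|\inner{v_j,\tilde w_t}|<\eta\ \text{ for all }j\ge t .
\end{equation}
Then the deleted terms vanish near $\tilde w_t$. By induction, the simulated run is the true run on $f$.

For a deterministic algorithm, take $\chi=1$, and choose each $v_t$ orthogonal to $v_1,\ldots,v_{t-1}$ and to $\tilde w_1,\ldots,\tilde w_{\min\{t,T\}}$. This is possible with $d=2n$, and all the claims follow.

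For a randomized algorithm, take $\chi(w)=\zeta(\iota\log(1+\norm w^2))$ with a small $\iota>0$. Here $\zeta$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. For $1\le i\le k+1$ we have $\norm{\nabla^i\chi(w)}\le C\iota(1+\norm w)^{-i}$. For $0\le i\le k+1$ we have $\norm{\nabla^i\Gamma(x)}\le A(1+\norm x)^{\max\{2-i,0\}}$, where $A$ does not depend on $d$. By the product rule, for $i\in\{2,k+1\}$,
\[
\norm{\nabla^i(\chi\cdot\Gamma\circ V)-\chi\nabla^i(\Gamma\circ V)}\le CA\iota .
\]
Up to this error, $\nabla^2f$ is a convex combination of $\nu I$ and the Hessian for $\chi=1$, and both dominate $\lambda M_V$. This gives the first claim for small $\iota$, independently of $d$. The second claim holds because, for small $\iota$, $\chi=1$ near $0$ and near $V^\top x^*$.

Choose $\rho$, independently of $d$, so that points of norm larger than $\rho$ lie outside $\mathrm{supp}\,\chi$ and have error larger than $\epsilon$. Draw $V$ uniformly. Given the seed and $v_1,\ldots,v_{t-1}$, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. If $\norm{\tilde w_t}\le\rho$, Chebyshev's inequality bounds the probability of $|\inner{v_j,\tilde w_t}|\ge\eta$ by $\rho^2/(\eta^2(d-n))$. For large $d$, with probability at least $0.9$ none of these events occurs. Then \eqref{eq:good} holds and every query has error larger than $\epsilon$. Averaging over $V$ gives a fixed $V$ with the same guarantee.
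\end{proof}

\subsection{Setting the $m,\ell$ Parameters}\label{sub:param}

Near the origin, $W(t_j,a_j)=\frac\nu4(x_j^2+x_{j+1}^2)$ with $\nu=4(\ell+1/\sigma)$. Hence Lemma \ref{lem:hide} applies to our chain, with $n=T$, a small $\eta\le1/2$, and
\[
\Gamma_1(x_j,x_{j+1})=W(t_j,a_j)-\tfrac\nu4(x_j^2+x_{j+1}^2),\qquad\Gamma_0(x_1)=-\gamma x_1-\tfrac\nu4x_1^2 .
\]
By Lemmas \ref{lem:strong}--\ref{lem:min}, we get a function which satisfies \eqref{eq:class} with parameters $\lambda'=1/128$, $\mu'=C\ell^2$ and $D'^2=C\ell^3m^2b$, and on which the first $T$ queries have error above $2^{-11}$. Enlarging the constant in $\mu'$, we may assume that its value of $\epsilon_0$ is below $2^{-11}$. Its value of $Q$ is
\[
Q'=C\,\ell^{(3k+1)/2}\,m^{(2k+1)(k-1)/(2k)} .
\]
Multiplying the function and its argument by scalars turns $\lambda',\mu'$ into $\lambda,\mu_k$. This does not change $M_V$, $Q'$, or the ratio of the error to $\epsilon_0$. It therefore suffices to ensure $\dv(M)\le\Lambda$ and $Q'\le Q$.

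We may assume that $Q$ exceeds a large constant, since otherwise $cN<1$ for a small $c$. Take $m=\max\{1,\lfloor\Lambda/4\rfloor\}$. By Lemma \ref{lem:div}, both $\dv(M)$ and the rank of $I-M$ are at most $\Lambda$. For the smallest power of two $\ell$ satisfying \eqref{eq:ell},
\[
Q'\le Cm^{(7k+1)(k+1)/(4k)}\le CQ^{15/16}\le Q,
\]
because $m\le Q^{1/(2k+2)}$. So the largest power of two $\ell$ with $Q'\le Q$ also satisfies \eqref{eq:ell}. With this choice,
\[
T=m\ell\ge c\,m\left(Qm^{-(2k+1)(k-1)/(2k)}\right)^{2/(3k+1)}\ge cN .\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm:upper}}

Rescale $f$ and its argument so that $\lambda=\mu_k=1$. Then $\epsilon_0=1$ and $D=Q^{1/(k-1)}$. By increasing $D$ if necessary, we may assume that $Q$ exceeds a large constant. Put $a=(k-1)/(3k+1)$. Call a function $F$ \emph{admissible} if $\nabla^2F\succeq M$ and $\nabla^kF$ is $2$-Lipschitz in $M$.

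\subsection{Learning the Norm}

The algorithm keeps a single matrix $P\succ0$, its estimate of $M^{-1}$, throughout the run. Initially $P=I$. Write $|u|=(u^\top P^{-1}u)^{1/2}$, $|\xi|_*=(\xi^\top P\xi)^{1/2}$ and $\hat u=u/|u|$. The matrix changes only through two kinds of \emph{update}, applied to nonzero vectors:
\begin{itemize}
\item If it is certified that $\norm v_M\le|v|/2$, replace $P$ by $P+\hat v\hat v^\top$.
\item If it is certified that $\max\{\norm{\hat u}_M,\norm{\hat v}_M\}\ge4$, replace $P$ by $P-\frac14(\hat u\hat u^\top+\hat v\hat v^\top)$.
\end{itemize}

\begin{lemma}\label{lem:pot}
There are at most $3\Lambda$ updates. At all times, $\norm\xi_{M^{-1}}^2\le e^{\Lambda+1}|\xi|_*^2$ for every $\xi$.
\end{lemma}
\begin{proof}
Let $\Psi=\tr(MP)-\log\det(MP)-d$. This is the sum of the nonnegative numbers $\beta-1-\log\beta$ over the eigenvalues $\beta$ of $MP$, and initially $\Psi\le\Lambda$.

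The first update doubles $\det P$ and raises $\tr(MP)$ by at most $1/4$. The second lowers $\tr(MP)$ by at least $4$. It has the form $P^{1/2}(I-A)P^{1/2}$ with $A\succeq0$ and $\tr A=1/2$, so it keeps $P\succ0$ and multiplies $\det P$ by at least $1/2$. Each update thus lowers $\Psi$ by at least $1/3$. Finally, $\Psi\le\Lambda$ implies $\beta\ge e^{-\Lambda-1}$ for every eigenvalue.
\end{proof}

Let $H=2\cdot4^{k+1}$. A \emph{tensor step} for an admissible $F$ at a point $y$ is defined as follows. Let $\mathcal T(u)$ be the $k$-th order Taylor polynomial of $F(y+u)$. Let $u$ minimize $\mathcal T(u)+\frac H{k+1}|u|^{k+1}$, and put $z=y+u$. The step \emph{succeeds} if
\begin{equation}\label{eq:test}
|\xi|_*\le\tfrac H2|u|^k,\qquad\text{where }\ \xi=\nabla F(z)+H|u|^{k-1}P^{-1}u .
\end{equation}
By stationarity of $u$, we have $\xi=\nabla F(z)-\nabla\mathcal T(u)$. If the step fails, then $u\neq0$, and Taylor's theorem with $v=P\xi$ gives
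\[
4^{k+1}|u|^k|v|<\inner{\xi,v}\le\norm u_M^k\norm v_M .
\]
This certifies an update of the second kind, which we perform. If the step succeeds, then \eqref{eq:test} and convexity give
\begin{equation}\label{eq:step}
F(y)-F(z)\ge\tfrac H2|u|^{k+1},\qquad|\nabla F(z)|_*\le2H|u|^k .
\end{equation}

We use the acceleration scheme of Carmon et al.\ \cite{CHJJS}, in the form given in \cite[Lemma 2.2]{Dorn}. It requires no smoothness beyond \eqref{eq:test}.

\begin{proposition}[\cite{CHJJS,Dorn}]\label{prop:acc}
Fix $P$. Let $F$ be convex and differentiable, with a minimizer $\bar x$ such that $|x-\bar x|\le\rho$ for given $x$ and $\rho$. Suppose a procedure maps any requested $y$ to a point $z=y+u$ satisfying \eqref{eq:test}, and returns $\nabla F(z)$. Then a deterministic method with at most $n$ calls to the procedure finds $x'$ with $F(x')-F(\bar x)\le CH\rho^{k+1}n^{-(3k+1)/2}$.
\end{proposition}

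\begin{lemma}\label{lem:prox}
Let $F$ be admissible, let $\alpha>0$, and suppose $\gamma=|\nabla F(x)|_*>0$. Put $F_\alpha(y)=F(y)+\frac\alpha2|y-x|^2$. Using $\Ocal\big(1+(\gamma^{k-1}/\alpha^k)^{2/(3k+1)}\big)$ queries, we can either perform an update, or find $x^+$ with $F_\alpha(x^+)\le F(x)$ and $|\nabla F_\alpha(x^+)|_*\le\gamma/16$.
\end{lemma}
\begin{proof}
The function $F_\alpha$ is admissible, and we stop as soon as a tensor step for it fails. It is $\alpha$-strongly convex in $|\cdot|$, so its minimizer is within $\rho_0=\gamma/\alpha$ of $x$. Let $\rho_i=2^{-i}\rho_0$. From a point within $\rho_i$ of the minimizer, Proposition \ref{prop:acc} reaches gap $\alpha\rho_{i+1}^2/2$, and hence distance $\rho_{i+1}$, in $\Ocal(1+(\rho_i^{k-1}/\alpha)^{2/(3k+1)})$ steps. Repeat until $\rho_i\le c\min\{\rho_0,\alpha^{1/(k-1)}\}$, for a small $c$. Apart from $\Ocal(1)$ terms of constant size, the costs are dominated by a geometric series, which gives the stated bound.

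Take one more tensor step, from whichever of $x$ and the last point has the smaller value of $F_\alpha$. By \eqref{eq:step}, both ends of this step have gap at most $\alpha\rho_i^2/2$, so its length is at most $2\rho_i$. Its endpoint $x^+$ satisfies $|\nabla F_\alpha(x^+)|_*\le2H(2\rho_i)^k\le2H(2c)^k\alpha\rho_0\le\gamma/16$.
\end{proof}

\subsection{Minimizing an Admissible Function}

In the next lemma, the parameter $\delta$ limits the work which a single update can waste.

\begin{lemma}\label{lem:inner}
Let $F$ be admissible, $F(x_0)-\min F\le Q^2$ and $\delta\ge1$. We can find $x'$ with $F(x')\le F(x_0)$ and $\norm{\nabla F(x')}_{M^{-1}}\le e^{-Q}$ using
\[
\Ocal\left(\Big(1+U+\frac{F(x_0)-F(x')}\delta\Big)\big(\delta^a+\log Q\big)\right)
\]
queries, where $U$ is the number of updates performed meanwhile.
\end{lemma}
\begin{proof}
We keep a current point $x$, whose value never increases, and write $\gamma=|\nabla F(x)|_*$. We return $x$ as soon as $\gamma\le e^{-2Q}$, which suffices by Lemma \ref{lem:pot}. The work is divided into rounds. Any update ends the round. Each round has up to three parts.

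\emph{Part 1.} Take one tensor step. By \eqref{eq:step}, afterwards $\gamma\le2HQ^2$.

\emph{Part 2.} While $\gamma$ exceeds a small constant $c_0$, apply Lemma \ref{lem:prox} with $\alpha=\frac1{16}\max\{1,\gamma^2/\delta\}$, and move to $x^+$. Let $v=x^+-x$. There are three cases.
\begin{itemize}
\item If $\alpha|v|\le\gamma/4$, then $|\nabla F(x^+)|_*\le\gamma/16+\alpha|v|\le\gamma/2$, and the round continues.
\item If $\alpha|v|>\gamma/4$ and $\gamma^2>\delta$, then $F(x)-F(x^+)\ge\frac\alpha2|v|^2\ge\delta/2$. We end the round.
\item If $\alpha|v|>\gamma/4$ and $\gamma^2\le\delta$, then $\alpha=1/16$ and
\[
\norm v_M^2\le\inner{\nabla F(x^+)-\nabla F(x),v}\le\tfrac{17}{16}\gamma|v|-\alpha|v|^2\le\tfrac14|v|^2 .
\]
We perform an update of the first kind.
\end{itemize}
One application costs $\Ocal(1+\delta^a\min\{\gamma^2/\delta,\delta/\gamma^2\}^a)$ queries. Since $\gamma$ at least halves between applications, this part costs $\Ocal(\delta^a+\log Q)$.

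\emph{Part 3.} Once $\gamma\le c_0$, take tensor steps. A successful step $u$ does not increase $F$, so $\frac12\norm u_M^2\le\gamma|u|$ by strong convexity. If $|u|\ge8\gamma$, this certifies an update of the first kind, which we perform. Otherwise, \eqref{eq:step} bounds the new gradient norm by $2H(8\gamma)^k\le\gamma^{3/2}$. This part therefore lasts $\Ocal(\log Q)$ steps.

Every round but the last ends with an update or with a decrease of at least $\delta/2$. The bound follows.
\end{proof}

\subsection{Using $f$ as Its Own Regularizer}

Let $G(x)=\inner{\nabla f(x),x-w^*}$. By convexity, $f(x)-f(w^*)\le G(x)$. We will use the following elementary fact. If $|q|\le A$ on $[0,1]$ and $q^{(k)}$ is $A'$-Lipschitz, then the $k$-th order Taylor polynomial of $q$ at $0$ is bounded by $A+A'$ on $[0,1]$. By equivalence of norms on polynomials of degree at most $k$,
\begin{equation}\label{eq:coef}
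|q^{(i)}(0)|\le C(A+A')\qquad(0\le i\le k).
\end{equation}

\begin{proposition}\label{prop:outer}
Let $m=\lceil\Lambda\rceil$, and suppose $f(x)-f(w^*)\le R^2$ for a given $R\le Q$. We can find $x^+$ with $f(x^+)\le f(x)$ and $G(x^+)\le G(x)/16+1/8$ using
\[
\Ocal\left(m\big(R^2m^{-(2k+1)/k}\big)^a+m\log^2Q\right)
\]
queries.
\end{proposition}
\begin{proof}
Put $b=m^{1/k}$ and $\theta=1/(16m)$, and define
\[
h(y)=b^{-(k+1)}f(x+by),\qquad\phi(y)=f(x+y)-f(x)-\inner{\nabla f(x),y},\qquad\Phi=h+\theta\phi .
\]
Let $B(y,y')=\phi(y)-\phi(y')-\inner{\nabla\phi(y'),y-y'}$. Starting with $y_0=0$, obtain $y_{j+1}$ by applying Lemma \ref{lem:inner}, from the point $y_j$, to
\[
F_j(y)=\Phi(y)+(1-\theta)B(y,y_j).
\]
The values of $\delta$ are specified below. Up to an affine term, $F_j=h+\phi$. Both $\nabla^kh$ and $\nabla^k\phi$ are $1$-Lipschitz in $M$, so $F_j$ is admissible. A query to $F_j$ costs two queries to $f$.

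\emph{Convergence.} Since $F_j(y_{j+1})\le F_j(y_j)$,
\begin{equation}\label{eq:mono}
\Phi(y_{j+1})+(1-\theta)B(y_{j+1},y_j)\le\Phi(y_j).
\end{equation}
Let $\bar y$ minimize $\Phi$, and put $y^\circ=(w^*-x)/b$ and $E=b^{-(k+1)}R^2$. As $\phi\ge0$, any $y$ with $\Phi(y)\le\Phi(0)$ has $f(x+by)\le f(x)$, and hence $\norm{y-y^\circ}_M\le2R$. This applies to $\bar y$ and to every $y_j$. Moreover, both $\Phi(0)-\Phi(\bar y)$ and $\theta B(\bar y,0)=\theta\phi(\bar y)$ are at most $E$. In particular $F_j(y_j)-\min F_j\le E\le Q^2$, as Lemma \ref{lem:inner} requires.

Since $F_j-\phi$ is convex, $F_j(\bar y)\ge F_j(y_{j+1})+B(\bar y,y_{j+1})-4Re^{-Q}$. Therefore
\begin{equation}\label{eq:three}
\Phi(y_{j+1})-\Phi(\bar y)+B(\bar y,y_{j+1})\le(1-\theta)B(\bar y,y_j)+4Re^{-Q}.
\end{equation}
This gives $\theta B(\bar y,y_j)\le e^{-\theta j}E+4Re^{-Q}$. Group the steps into epochs $i=0,1,\ldots$ of length $1/\theta$. For $i\geq1$, sum \eqref{eq:three} over epoch $i-1$ and use \eqref{eq:mono}. We get that throughout epoch $i$,
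\begin{equation}\label{eq:epoch}
\Phi(y_j)-\Phi(\bar y)\le e^{1-i}E+8Re^{-Q},
\end{equation}
and this also holds for $i=0$. Let $\tau=Q^{-(k+4)}$. By \eqref{eq:mono} and \eqref{eq:epoch}, after $\Ocal(\log Q)$ epochs the last step, from $y'$ to $y$, satisfies $B(y,y')\le\tau^2$. We return $x^+=x+by$.

\emph{Cost.} In epoch $i$ we use $\delta_i=\max\{1,\theta e^{-i}E\}$. We have $F_j(y_j)-F_j(y_{j+1})\le\Phi(y_j)-\Phi(y_{j+1})$, and by \eqref{eq:epoch} these decreases sum to at most $4\delta_i/\theta$ over the epoch. There are at most $3m$ updates. So the epoch costs $\Ocal(m(\delta_i^a+\log Q))$ queries. Summing over the epochs gives $\Ocal(m(\theta E)^a+m\log^2Q)$, as claimed.

\emph{The bound on $G(x^+)$.} We have $G(x^+)=b^{k+1}\inner{\nabla h(y),y-y^\circ}$, and
\[
\nabla h(y)=\xi-\theta\nabla\phi(y)+(1-\theta)\big(\nabla\phi(y')-\nabla\phi(y)\big),\qquad\norm\xi_{M^{-1}}\le e^{-Q}.
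\]
The first term contributes at most $2Re^{-Q}$ to the inner product. For the second, $f(x+y^\circ)\le f(x)$ by convexity, so $\phi(y^\circ)\le G(x)/b$. Hence
\[
-\inner{\nabla\phi(y),y-y^\circ}=\phi(y^\circ)-\phi(y)-B(y^\circ,y)\le G(x)/b-B(y^\circ,y).
\]
For the third, let $q(s)=B(y+s(y^\circ-y),y)$. Then $q(0)=q'(0)=0$, we have $0\le q\le B(y^\circ,y)$ on $[0,1]$, and $q^{(k)}$ is $(2R)^{k+1}$-Lipschitz. By \eqref{eq:coef} and Taylor's theorem, $q(-\tau)\le C\tau^2(B(y^\circ,y)+R^{k+1})$. Expanding the inequality $B(y+\tau(y-y^\circ),y')\ge0$ gives
\[
\inner{\nabla\phi(y')-\nabla\phi(y),y-y^\circ}\le\frac{q(-\tau)+B(y,y')}\tau\le C\tau\big(B(y^\circ,y)+R^{k+1}\big)+\tau .
\]
Since $Q$ is large and $m\le2Q^{1/3}$, we have $C\tau\le\theta$ and $b^{k+1}\le Q$. The terms in $B(y^\circ,y)$ therefore have a nonpositive sum, and
\[
G(x^+)\le\theta b^kG(x)+Q\big(C\tau Q^{k+1}+\tau+2Qe^{-Q}\big)\le G(x)/16+1/8.\qedhere
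\]
\end{proof}

\subsection{Wrapping Up}

If $G(x)\le R^2$ and $R\ge1$, Proposition \ref{prop:outer} yields $G(x^+)\le(R/2)^2$. We start from $w_1$ with $R=D$, and halve $R$ until $R<1$. The total number of queries is
\[
\Ocal\left(m\big(D^2m^{-(2k+1)/k}\big)^a+m\log^3Q\right)=\Ocal(N+\Lambda\log^3Q).
\]
Next, we apply Lemma \ref{lem:inner} to $f$ with $\delta=1$. It reaches a gap $\Delta\le e^{-2Q}$ within $\Ocal(\Lambda\log Q)$ queries.

From there we take tensor steps. At most $3\Lambda$ of them fail. By \eqref{eq:step}, a successful one gives $|\nabla f|_*\le2H\Delta^{2/3}$. By Lemma \ref{lem:pot} and strong convexity, the new gap is at most $Ce^\Lambda\Delta^{4/3}\le\Delta^{7/6}$. So $\Ocal(\log\log(3/\epsilon))$ successful steps suffice.

Since $\Lambda\le Q^{1/(k+1)}$, we have $N/\Lambda\ge Q^{1/(k(k+1))}$. Hence $\Lambda\log^3Q=\Ocal(N)$, which proves the first claim.

Finally, suppose only that $f(w_1)-f(w^*)\le D^2$. Applying \eqref{eq:coef} to $q(s)=f(w_1+s(w^*-w_1))-f(w^*)$ gives $G(w_1)\le CD^{k+1}$. After $\Ocal(\log Q)$ applications of Proposition \ref{prop:outer} with $R=D$, we have $G\le D^2$, and we continue as before. \qed

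\section{Proof of Theorem \ref{thm:convex}}

Again assume $w_1=0$, and let $p=k+1$. Let $T=\lfloor c'(s^p\mu_kD^p/\epsilon)^{2/(3k+1)}\rfloor$ and $n=2T$. With $g$ and $t_j$ as in the proof of Theorem \ref{thm:lower}, now on $\reals^n$, define
\[
F(x)=\sum_{j=1}^ng(t_j)-x_1+\frac\nu2\norm x^2=\sum_{j=1}^n\big(g(t_j)-t_j\big)+\frac\nu2\norm x^2 .
\]
The function $g(t)-t$ has the unique minimizer $t=1$, where its value is at most $-5/8$. For $\nu=0$, the minimizer of $F$ is therefore $x^\circ=(n,n-1,\ldots,1)$. If $|x_j|\le1/8$ for all $j\ge T$, then at least $T$ of the summands exceed their minimum by $3/8$ or more. Fix $\nu>0$ so small that $\norm{x^*-x^\circ}\le1$ and that all such points have error above $T/4$.

Let $v=x^\circ/\norm{x^\circ}$ and $M=I-(1-s^{-2})vv^\top$. We have $n^3/3\le\norm{x^\circ}^2\le n^3$. Hence, if $\epsilon/(\mu_kD^p)$ is small enough in terms of $c'$, then $T\ge1$ and $s\le\norm{x^\circ}/n^{1/p}$. For a direction $u=u_\perp+\beta v$ with $u_\perp$ orthogonal to $v$, the differences $\tau$ of $u$ satisfy
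\[
\norm\tau_p\le2\norm{u_\perp}+|\beta|\,n^{1/p}/\norm{x^\circ}\le2\norm{u_\perp}+|\beta|/s\le3\norm u_M .
\]
So $\nabla^kF$ is $C$-Lipschitz in $M$. Also, $\norm{x^*}_M\le\norm{x^\circ}/s+1\le CT^{3/2}/s$.

Apply Lemma \ref{lem:hide} with $\eta=1/8$ and $\lambda=\nu$. The matrix $M_V$ again has the required rank-one form. Rescale the function and its argument so that the Lipschitz bound becomes $\mu_k$ and the distance bound becomes $D$. With probability at least $0.9$, each of the first $T$ queries then has error above
\[
\frac{\mu_kD^p}{C\,(T^{3/2}/s)^p}\cdot\frac T4=\frac{s^p\mu_kD^p}{4C\,T^{(3k+1)/2}} .
\]
Here $C$ does not depend on $c'$, so this is at least $\epsilon$ when $c'$ is small enough. \qed

\end{document}
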